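# The star-discrepancy of fewer points than dimensions

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The star-discrepancy is the worst case error of a quadrature rule on the indicator functions of anchored boxes. For points $\mathbf t_1,\dots,\mathbf t_n\in[0,1]^d$, with repetitions allowed, and weights $a_1,\dots,a_n$, it equals

$$\sup_{\mathbf x\in[0,1]^d}\Big|x_1\cdots x_d-\sum_{i=1}^n a_i1_{[\mathbf 0,\mathbf x)}(\mathbf t_i)\Big|.\tag{1}$$

Let $\operatorname{disc}^*_\infty(n,d)$ be the infimum of (1) over all points when $a_i=1/n$. Heinrich, Novak, Wasilkowski and Woźniakowski (2001) studied three inverses. The smallest $n$ for which the infimum of (1) is at most $\varepsilon$ is denoted by $n^*_\infty(d,\varepsilon)$ if $a_i=1/n$, by $n^1_\infty(d,\varepsilon)$ if the weights have a common value $w>0$ of our choice, and by $n_\infty(d,\varepsilon)$ if they are arbitrary real numbers.

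They proved that $n^*_\infty(d,\varepsilon)\le Cd\varepsilon^{-2}$ and $n_\infty(d,1/64)\ge0.18d$. Hence all three inverses are linear in $d$ for small $\varepsilon$. Aistleitner (2011) made $C$ explicit, and Suzuki (2026) reduced it to about $5.51$. Hinrichs (2004) proved a lower bound of order $d/\varepsilon$. For the weights $1/n$, elementary proofs of it were given by Aistleitner and Hinrichs (2018) and by Steinerberger (2023). Dick (2026) showed that the exponent 2 of $\varepsilon^{-1}$ cannot be lowered. All these lower bounds are stated for small $\varepsilon$.

The linear dependence cannot hold for every $\varepsilon<1$. Dividing the points evenly between the corners $\mathbf 0$ and $\mathbf 1$ shows that

$$\operatorname{disc}^*_\infty(n,d)\le\frac{\lceil n/2\rceil}{n}\le\frac12+\frac1{2n}\qquad\text{for all } n,d.\tag{2}$$

We ask *where the linear dependence ends, and what happens to the slope there*. In terms of the discrepancy, the question is by how much one can beat (2) with fewer points than dimensions. The optimal sets are known for $n=1$ (Pillards, Vandewoestyne and Cools (2006)) and for $n=2$ (Larcher and Pillichshammer (2007)). We have not found the question in the literature for growing $n$.

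The known lower bounds suggest a gain that is roughly proportional to $n/d$. The true gain is much smaller. We prove that, with an absolute constant $c>0$ and for all $d\ge n\ge1$,

$$\frac12-\frac1{2n}-4e^{-\sqrt{d/n}}\ \le\ \operatorname{disc}^*_\infty(n,d)\ \le\ \frac12+\frac1n-c\Big(\frac nd\Big)^{3/2}e^{-\sqrt{d/n}}.\tag{3}$$

In particular, if $d/n\to\infty$ and $d\le\theta n\log^2n$ for a fixed $\theta<1$, then

$$\operatorname{disc}^*_\infty(n,d)=\frac12-\exp\Big(-\sqrt{d/n}+O\big(\log(d/n)\big)\Big).\tag{4}$$

All logarithms are natural.

For the inverses we obtain asymptotic formulas with exact constants. Let $\gamma\to0$ and $\gamma d/\log^2(1/\gamma)\to\infty$. For example, we may first let $d\to\infty$ and then $\gamma\to0$. Then

$$n^*_\infty\big(d,\tfrac12-\gamma\big)\sim\frac{d}{\log^2(1/\gamma)},\qquad n^1_\infty\big(d,\tfrac12-\gamma\big)\sim\frac{d}{2\log^2(1/\gamma)}.\tag{5}$$

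We know of no earlier result that determines one of these inverses up to a factor $1+o(1)$ when both the dimension and the number of points grow.

Unequal weights change the order. Under the same assumptions,

$$(2-o(1))\frac{\gamma d}{\log(1/\gamma)}\le n_\infty\big(d,\tfrac12-\gamma\big)\le(8+o(1))\frac{\gamma d}{\log(1/\gamma)}.\tag{6}$$

The upper bound uses only positive weights. Thus weights reduce the required number of points by an unbounded factor.

The lower bound in (6) is a special case of

$$n_\infty(d,\varepsilon)\ge d\int_{2\varepsilon}^1\frac{du}{u\log(1/(1-u))}\qquad\text{for all } d \text{ and } 0<\varepsilon<\tfrac12.\tag{7}$$

Consequently the three inverses are linear in $d$ exactly when $\varepsilon<1/2$. The bound (7) also gives $n_\infty(d,1/64)\ge27d$. For small $\varepsilon$ its right side is asymptotic to $d/(2\varepsilon)$, which may be compared with Steinerberger's constant $1/(9e)$ for the weights $1/n$.

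Formula (4) fails for still smaller $n$, where the parity of $n$ matters. Theorem 9 treats all $d\ge\theta_0n\log^2n$, for any fixed $\theta_0>1$ and $n\to\infty$. If $n\to\infty$ and $d/(n\log^2n)\to\theta$, then the gain $\frac12-\operatorname{disc}^*_\infty(n,d)$ is as follows.

| | $n$ even | $n$ odd |
|---|---|---|
| $0<\theta<1$ | $n^{-\sqrt\theta+o(1)}$ | $n^{-\sqrt\theta+o(1)}$ |
| $1<\theta<2$ | $n^{-\theta+o(1)}$ | $(1/\theta-1/2+o(1))/n$ |
| $2<\theta<\infty$ | $n^{-(\theta-1+o(1))\log n}$ | $(1/\theta-1/2+o(1))/n$ |

At $\theta=2$ the gain changes sign for odd $n$. For even $n$ it drops from polynomially to superpolynomially small.

Informally, the square root in (4) comes from two logarithms. If the discrepancy is at most $1/2-\gamma$, then a box of volume $\gamma$ contains at most half of the points. This forces many points to be within about $\log(1/\gamma)/d$ of the faces $x_j=1$. Removing these points from a large box is a set covering problem, and the greedy algorithm solves it at the expense of a second factor $\log(1/\gamma)$. The volume lost per point is then about $\log^2(1/\gamma)/d$, and it must be at least the weight $1/n$. A random construction shows that both logarithms are needed.

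The analysis of greedy covering goes back to Johnson (1974) and Lovász (1975), and it is well known that random set systems make its logarithm necessary. We apply it to subsets of points, after setting aside the points that are far from the faces $x_j=1$. The proof of (7) refines Steinerberger's chain of shrinking boxes.

Our upper bounds are probabilistic. We do not determine the constant in (6) or the exact power of $d/n$ in (3).

**2. Upper bounds.** We use logarithmic coordinates throughout the paper. The *depths* of the point $\mathbf t_i$ are the numbers $y_{ij}=-\log t_{ij}\in[0,\infty]$. A *cut* is a vector $\mathbf s\in[0,\infty)^d$, and its *cost* is $|\mathbf s|=s_1+\dots+s_d$. It represents the box with sides $x_j=e^{-s_j}$ and volume $e^{-|\mathbf s|}$.

The point $\mathbf t_i$ lies in this box if and only if $y_{ij}>s_j$ for all $j$. We then say that it *survives* the cut. Let $N(\mathbf s)$ be the number of survivors. Boxes with a side of length zero contribute nothing to (1). Hence (1) is the supremum of $|\Delta(\mathbf s)|$, where

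$$\Delta(\mathbf s)=e^{-|\mathbf s|}-\sum_{i\text{ survives }\mathbf s}a_i.$$

For a nonempty set $R$ of points, counted with multiplicity, put

$$f(R)=\sum_{j=1}^d\min_{i\in R}y_{ij}.$$

If all points of $R$ survive $\mathbf s$, then

$$e^{-|\mathbf s|}\ge e^{-f(R)}.\tag{8}$$

The corner $\mathbf 0$ survives every cut, and the corner $\mathbf 1$ survives none. In particular, if $-\alpha\le\Delta\le\beta$, then adding the weight $(\beta-\alpha)/2$ at the origin gives discrepancy at most $(\alpha+\beta)/2$.

**2.1.** *Bound based on shifted exponential depths.* We take random points in a cube that is slightly smaller than $[0,1]^d$. Because of the gap, a cheap cut can act in only a few coordinates.

LEMMA 1. *Let $1\le M\le d$, $\mu>0$ and $1/d\le T\le1$. Assume that*

$$Me^{-T/\mu}\ge32\,dT\log(e/T).\tag{9}$$

*Then there are $M$ points, all of whose depths are at least $1/d$, such that*

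(a) *$f(R)\le1+(1+\sqrt{M/d})^2\mu d/|R|$ for every nonempty subset $R$;*

(b) *at least $2dT$ of the points survive every cut of cost at most $T$.*

*Proof.* Let $y_{ij}=1/d+\mu E_{ij}$, where the $E_{ij}$ are independent standard exponential variables. For fixed $R$ we have $f(R)=1+\mu\Gamma/|R|$, where $\Gamma$ is a sum of $d$ independent standard exponential variables. Chernoff's inequality gives, for $v>0$,

$$\mathbb P\{\Gamma\ge(1+v)^2d\}\le\exp\big(-d(2v+v^2-2\log(1+v))\big)\le e^{-dv^2}.$$

With $v=\sqrt{M/d}$ we see that (a) fails with probability at most $2^Me^{-M}\le2/e$.

For a cut of cost at most $T$ put $k_j=\lfloor ds_j\rfloor$. Then $\sum_jk_j\le J:=\lfloor dT\rfloor$, and $1\le J\le d$. The number of possible vectors $(k_j)$ is at most

$$\binom{d+J}{J}\le\Big(\frac{2ed}{J}\Big)^J\le\Big(\frac{2e}{T}\Big)^{dT}\le\exp\big(2dT\log(e/T)\big).$$

A point with $\mu E_{ij}\ge k_j/d$ for all $j$ survives the cut. For fixed $(k_j)$, the number of such points is binomial with mean at least $Q=Me^{-T/\mu}$. It is smaller than $Q/2$ with probability at most $e^{-Q/8}$. By (9) we have $Q/2\ge2dT$, so (b) fails with probability at most

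$$\exp\big(-2dT\log(e/T)\big)\le e^{-2}.$$

Since $2/e+e^{-2}<1$, the lemma follows. ∎

THEOREM 1. *There is an absolute constant $z_0$ with the following property. Let $w>0$ and $z=\sqrt{dw}$, and assume that*

$$z\ge z_0,\qquad w\le\gamma_z:=z^{-3}e^{-z}/600.$$

*Then there are at most $(1/2+2/z)/w$ points which, with the common weight $w$, have discrepancy at most $1/2-\gamma_z$.*

*Proof.* Below, $o(1)$ refers to $z\to\infty$. Put

$$\rho=z^{-2}e^{-z-5},\qquad T=\Big(1+\frac2z\Big)\rho,\qquad M=\Big\lfloor\frac1{zw}\Big\rfloor,\qquad\mu=\frac{\rho\log(1/(e\rho))}{z(z+1)}.$$

Then $1/(2z)\le wM\le1/z$, $M\le d/z^3$ and $dT\ge dw\ge1$. Moreover,

$$\frac T\mu=\frac{(z+1)(z+2)}{z+2\log z+4}=z-2\log z-1+o(1).$$

After multiplication by $w$, the left side of (9) is at least $(e/2+o(1))ze^{-z}$, whereas the right side is $(32e^{-5}+o(1))ze^{-z}$. Hence Lemma 1 applies for large $z$. Give the weight $w$ to each of its points.

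We first show that $\Delta\ge-\rho$. Let $R$ be the set of survivors of a cut, and let $\sigma=w|R|$. If $\sigma\le\rho$, there is nothing to prove. Otherwise $\rho<\sigma\le1/z\le e^{-2}$. The function $\sigma\log(1/(e\sigma))$ increases on $(0,e^{-2}]$, and $(1+\sqrt{M/d})^2\le1+1/z$. Therefore (a) gives

$$f(R)\le1+\frac{\rho\log(1/(e\rho))}{\sigma}\le\log\frac1\sigma.$$

By (8), $\Delta\ge0$ in this case.

Next, $\Delta\le e^{-T}$. This is clear for cuts of cost greater than $T$. For the other cuts, (b) gives $wN(\mathbf s)\ge T$, so $\Delta\le1-T$.

The values of $\Delta$ thus lie in an interval of length

$$e^{-T}+\rho\le1-\frac{2\rho}z+\frac{T^2}2\le1-\frac\rho z\le1-4\gamma_z.$$

Add $Z$ copies of the origin, where $Z$ is an integer nearest to $(e^{-T}-\rho)/(2w)$. The discrepancy becomes at most $1/2-2\gamma_z+w/2\le1/2-\gamma_z$. Finally, $M+Z\le(1/2+2/z)/w$. ∎

**2.2.** *Bound for very few points.* From now on we write $\ell=\log n$ and

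$$\Phi(\lambda)=\min\big\{\lambda\ell,\ \ell^2+\max(\ell^2,\lambda)\big\},\qquad\lambda\ge0.\tag{10}$$

This function is continuous, nondecreasing and unbounded. It satisfies $\Phi(a\lambda)\ge a\Phi(\lambda)$ for $0\le a\le1$.

LEMMA 2. *Fix $\delta\in(0,1/10)$ and let $n$ be sufficiently large. Let $d\ge n$, $\lambda\ge\max(\ell,\frac12\log d)$ and $T=(1-5\delta)\Phi(\lambda)/d$. Then there is a family of at most $n/2$ points such that*

(a) *$f(R)\le\lambda$ if $|R|=1$, and $f(R)\le\log(n/|R|)$ if $|R|\ge2$;*

(b) *at least one point survives every cut of cost at most $T$;*

(c) *at least two points survive every cut of cost less than $1/d$, and, if $\lambda\le\ell^2$, every cut of cost at most $T$.*

*Proof.* Suppose first that $\lambda\le\ell^3$. For $A\in[\ell,2\ell]$ put

$$M=\lfloor n^{1-\delta}\rfloor,\qquad\mu=(1-3\delta)A/d,\qquad T_0=(1-2\delta)\ell\mu.$$

Then $Me^{-T_0/\mu}\ge n^\delta/2$ and $1\le dT_0\le2\ell^2$. Also $\log(e/T_0)\le1+\log d\le1+2\ell^3$. So Lemma 1 applies, with $T_0$ in place of $T$. It yields a set $\mathcal P_A$ of $M$ points with

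$$f(R)\le1+(1-2\delta)A/|R|.\tag{11}$$

At least two of these points survive every cut of cost at most $T_0$, and $T_0\ge(1-5\delta)A\ell/d$.

We shall use that, for $\alpha>0$, the function $\alpha/q+\log q$ is convex in $\log q$. Its maximum on an interval is therefore attained at an endpoint.

CASE 1: $\lambda\le\ell^2$. Take $\mathcal P_A$ with $A=\min(\lambda,2\ell)$. Since $\Phi(\lambda)=A\ell$, both (b) and (c) hold. For $|R|=1$, (a) follows from (11). For $|R|=q\ge2$ we need

$$1+2(1-2\delta)\ell/q+\log q\le\ell.$$

For large $n$ this holds at $q=2$ and at $q=M$, and hence in between.

CASE 2: $\ell^2<\lambda\le\ell^3$. Let $g=\lceil4\ell^3\rceil$ and divide the coordinates into $g$ blocks of size at most $2d/g$. For each block take a copy of $\mathcal P_\ell$, and increase its depths in that block by $(\lambda+\ell^2)/d$. Add one special point whose depths all equal $\lambda/d$. We have $gM+1\le n/2$ points, and (c) is clear.

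Suppose that a cut $\mathbf s$ of cost at most $T$ removes the special point. Then $\lambda/d\le s_j\le(\lambda+\ell^2)/d$ for some $j$. The other coordinates cost at most $T-\lambda/d\le T_0$ in total. Consider the copy whose block contains $j$. None of its points is removed by coordinate $j$, and some point survives the rest of the cut. This proves (b).

The special point alone has $f=\lambda$. Any other nonempty set $R$ contains $q$ points of a single copy, where $\max(1,|R|/(2g))\le q\le M$. The increase of the depths adds at most $2(\lambda+\ell^2)/g\le1$ to the bound (11). Hence

$$f(R)+\log|R|\le2+\log(2g)+(1-2\delta)\ell/q+\log q\le\ell,$$

as we see by checking $q=1$ and $q=M$. This proves (a).

CASE 3: $\lambda>\ell^3$. Now $T<\lambda/d$ for large $n$. It suffices to take two points, one with all depths $\lambda/d$ and one with all depths $1/d$. ∎

THEOREM 2. *Fix $\theta_0>1$ and $\delta\in(0,1/10)$. For all sufficiently large $n$ and all $d\ge\theta_0n\ell^2$ the following holds.*

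(a) *If $n$ is odd, then $\operatorname{disc}^*_\infty(n,d)\le\frac12+\frac1{2n}-(1-6\delta)\Phi(\log d)/d$.*

(b) *If $n$ is even and $(1-6\delta)\Phi(\lambda)=d/n$, then $\operatorname{disc}^*_\infty(n,d)\le\frac12-e^{-\lambda}$.*

*Proof.* For odd $n$ put $\eta=(1-6\delta)\Phi(\log d)/d$ and $\lambda=\log(1/\eta)$. Then $1/d\le\eta\le\ell(\log d)/d<1/n$. Hence $\ell<\lambda\le\log d$ and $\lambda=(1-o(1))\log d$.

For even $n$ put $\eta=e^{-\lambda}$. From $d/n\le\lambda\ell$ we get $\lambda\ge\theta_0\ell$ and $\log d\le2\lambda$. In particular, $\eta=o(1/n)$.

In both cases Lemma 2 applies. Let $K=\lceil n/2\rceil$. Take the family from the lemma, $K-1$ copies of $\mathbf 0$, and enough copies of $\mathbf 1$ to have $n$ points. We show that $|\Delta|\le K/n-\eta$. If $q$ points of the family survive a cut $\mathbf s$, then

$$\Delta(\mathbf s)=e^{-|\mathbf s|}-(K-1+q)/n.$$

By (8) and Lemma 2(a), the volume $e^{-|\mathbf s|}$ is at least $\eta$ if $q=1$, and at least $q/n$ if $q\ge2$. Since $\eta\le1/n$, we get $\Delta\ge-K/n+\eta$ for every $q\ge0$. It remains to show that

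$$e^{-|\mathbf s|}\le(2K-1+q)/n-\eta.\tag{12}$$

For odd $n$, only $q=0$ needs a proof. Then $|\mathbf s|>T$. Since $\Phi(\lambda)\ge(1-o(1))\Phi(\log d)$, we have $T\ge(1+\delta/2)\eta$. Thus $e^{-|\mathbf s|}\le1-\eta$ for large $n$.

For even $n$, only $q\le1$ needs a proof. Here $T\ge(1+\delta)/n$, so $e^{-T}\le1-1/n-\eta$. This settles $q=0$, and also $q=1$ when $\lambda\le\ell^2$. If $q=1$ and $\lambda>\ell^2$, then

$$|\mathbf s|\ge1/d\ge1/(n\ell\lambda)\ge2\eta,$$

so $e^{-|\mathbf s|}\le1-\eta$. This proves (12). ∎

**2.3.** *Bound for unequal weights.* A single heavy point can now replace all the copies of the origin. The remaining points form a Latin hypercube in logarithmic coordinates.

THEOREM 3. *If $\gamma\to0$ and $\gamma d/\log(1/\gamma)\to\infty$, then*

$$n_\infty\big(d,\tfrac12-\gamma\big)\le(8+o(1))\,\gamma d/\log(1/\gamma),$$

*and positive weights suffice.*

*Proof.* Fix a small $\delta>0$ and put

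$$\lambda=\log(1/\gamma),\qquad h=(1-\delta)\lambda/(2d),\qquad M=\lceil(4+\delta)\gamma/h\rceil.$$

Then $M\to\infty$, $M=o(d)$ and $Mh\sim(4+\delta)\gamma$. Let $\pi_1,\dots,\pi_d$ be independent random permutations of $\{1,\dots,M\}$. Take $M$ points of weight $h$ with depths $y_{ij}=h\pi_j(i)$.

A cut $\mathbf s$ removes at most $|\mathbf s|/h$ points. Therefore

$$\Delta(\mathbf s)\le e^{-|\mathbf s|}-\max(0,Mh-|\mathbf s|)\le e^{-Mh}.$$

If $|R|\ge M/2$, then $\min_{i\in R}\pi_j(i)$ is stochastically dominated by a geometric variable with mean 2. By Chernoff's inequality, $f(R)>(2+\delta)hd$ has probability at most $e^{-c_\delta d}$, with $c_\delta>0$. There are only $2^M=e^{o(d)}$ sets $R$. So we can choose the permutations such that all these sets satisfy

$$e^{-f(R)}\ge\gamma^{1-\delta/2}\ge Mh.$$

By (8), $\Delta\ge0$ if at least $M/2$ points survive. Otherwise $\Delta\ge-Mh/2$.

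The values of $\Delta$ lie in an interval of length $e^{-Mh}+Mh/2$, which is at most $1-2\gamma$ for small $\gamma$. One more point, at the origin and with positive weight, gives discrepancy at most $1/2-\gamma$. Since $M+1\sim(8+2\delta)\gamma d/((1-\delta)\lambda)$ and $\delta$ is arbitrary, the proof is complete. ∎

**3. Lower bounds.** Call a point *visible* if all its depths are positive. The other points survive no cut. If $R$ is a nonempty set of visible points, then $R$ survives cuts whose cost is arbitrarily close to $f(R)$, or arbitrarily large if $f(R)=\infty$.

Suppose that the points have a common weight $w>0$ and discrepancy at most $\varepsilon$. Then for every such $R$ and every cut $\mathbf s$,

$$w|R|\le\varepsilon+e^{-f(R)},\tag{13}$$

$$1-|\mathbf s|\le\varepsilon+wN(\mathbf s).\tag{14}$$

Inequality (13) bounds $f$ on large sets. The next lemma turns such a bound into a cheap cut with few survivors, to which we can apply (14).

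LEMMA 3. *Let $1\le k\le n$, $B>0$ and $0<\delta<1$, and put $b=B/((1-\delta)d)$. Consider $n$ points such that $f(R)\le B$ for every set $R$ of $k$ visible points. Then there are an integer $r\in[1,k]$ and a cut $\mathbf s$ with*

$$N(\mathbf s)\le k-r,\qquad|\mathbf s|\le rb\log\frac{en}{\delta r}.$$

*Proof.* Put $\tau=b\log(1/\delta)$, so that

$$\int_0^\tau e^{-u/b}\,du=\frac Bd<\tau.\tag{15}$$

Let $W$ be the set of points all of whose depths are at least $\tau$. Since $d\tau>B$, we have $|W|<k$. Put $r=k-|W|$.

Let $U$ be any set of $m\ge r$ visible points outside $W$, and let $m_j(u)$ be the number of $i\in U$ with $y_{ij}>u$. For a uniformly random $r$-element subset $R$ of $U$,

$$B\ge\mathbb Ef(W\cup R)\ge\sum_{j=1}^d\mathbb E\min\Big(\tau,\min_{i\in R}y_{ij}\Big)=\sum_{j=1}^d\int_0^\tau\binom{m_j(u)}r\binom mr^{-1}du.$$

Comparing this with (15), we find $j$ and $u\in(0,\tau)$ such that

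$$\binom{m_j(u)}r\le e^{-u/b}\binom mr.\tag{16}$$

Cut coordinate $j$ at depth $u$ and replace $U$ by its $m_j(u)<m$ survivors.

We start with all visible points outside $W$ and repeat this step while at least $r$ of them remain. By (16), all steps except the last cost at most $b\log\binom nr$ together. The last step costs at most $\tau$. At most $r-1$ visible points outside $W$ are left. Each of them has a depth smaller than $\tau$, and so can be removed at cost at most $\tau$.

Let $\mathbf s$ be the coordinatewise maximum of all these cuts. Only points of $W$ can survive it, and

$$|\mathbf s|\le b\log\binom nr+r\tau\le rb\log\frac{en}{\delta r}.\qquad∎$$

THEOREM 4. *Suppose that $n$ points with a common weight $w>0$ have discrepancy at most $\varepsilon$, and that $z=\sqrt{dw}\ge2$. Then*

$$1-2\varepsilon\le w+(1+2enw)e^{-z}.$$

*Proof.* Let $k=\lceil(\varepsilon+e^{-z})/w\rceil$. If $k>n$, then $wn<\varepsilon+e^{-z}$, and the claim follows from (14) with $\mathbf s=\mathbf 0$.

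Let $k\le n$. By (13), every set of $k$ visible points has $f\le z$. Apply Lemma 3 with $B=z$ and $\delta=1/z$, so that $b=w/(z-1)$. By (14),

$$1-\varepsilon\le wk+rb\log\frac{enz}r-rw=wk+rb\log\frac{eA}r,\qquad A=nze^{1-z}.$$

The maximum of $r\log(eA/r)$ over $r>0$ is $A$. It remains to note that $bA\le2enwe^{-z}$ and $wk\le\varepsilon+e^{-z}+w$. ∎

For very few points the term $w$ is too large for this bound to be sharp. We then apply Lemma 3 with two consecutive values of $k$.

THEOREM 5. *Fix $\theta_0>1$, and let $n\to\infty$ with $d\ge\theta_0n\ell^2$. Suppose that $n$ points with weights $1/n$ have discrepancy at most $\lceil n/2\rceil/n-\eta$, where $\eta>0$. Put $\xi=1/n$ for even $n$ and $\xi=\eta$ for odd $n$. Then*

$$d\xi\le(1+o(1))\,\Phi\big(\log(1/\eta)\big),$$

*uniformly in $d$ and $\eta$.*

*Proof.* Let $K=\lceil n/2\rceil$ and $\lambda=\log(1/\eta)$. By (13), every $K$ visible points have $f\le\lambda$, and every $K+1$ visible points have $f\le\ell$. By (14), for $r\ge1$,

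$$N(\mathbf s)\le K-r\quad\text{implies}\quad|\mathbf s|\ge\xi+(r-1)/n.\tag{17}$$

We use Lemma 3 with $\delta=1/\ell$. The cut that it provides costs at most $rB\ell'/d$, where

$$\ell'=\frac{\log(en\ell)}{1-1/\ell}=(1+o(1))\ell.$$

First take $k=K$ and $B=\lambda$. Then (17) gives $\min(\xi,1/n)\le\lambda\ell'/d$. If $\eta\ge1/n$, this implies $d/n\le\ell\ell'$, which is false for large $n$. Hence $\xi\le1/n$ and

$$d\xi\le\lambda\ell'.\tag{18}$$

Now take $k=K+1$ and $B=\ell$. We obtain a cut of cost at most $r\ell\ell'/d$ with at most $K-(r-1)$ survivors.

If $r\ge2$, then (17) gives $(r-1)\xi\le r\ell\ell'/d$, so $d\xi\le2\ell\ell'$.

If $r=1$, at most $K$ points survive. Should exactly $K$ survive, they have $f\le\lambda$, so one of them can be removed at an additional cost of at most $\lambda/d$. Thus (17) gives $d\xi\le\ell\ell'+\lambda$.

These two estimates and (18) yield $d\xi\le(\ell'/\ell)\Phi(\lambda)$. ∎

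We turn to arbitrary real weights. As in Steinerberger (2023), we shrink the cube one coordinate at a time. Here the size of each step is adapted to the current volume.

THEOREM 6. *The bound (7) holds for all $d\in\mathbb N$ and $0<\varepsilon<1/2$.*

*Proof.* The right side of (7) is continuous in $\varepsilon$. It therefore suffices to consider $n$ points whose discrepancy, with some real weights, is at most $\varepsilon$.

Let $\mathbf s$ be a cut with volume $v=e^{-|\mathbf s|}>2\varepsilon$, and put $h=\log(v/(v-2\varepsilon))$. We claim that $y_{ij}\le s_j+h/d$ for some survivor $i$ and some $j$. Otherwise we could increase every $s_j$ by slightly more than $h/d$ without changing the set of survivors. The volume, and hence $\Delta$, would then fall by more than $2\varepsilon$, which is impossible.

Increase this $s_j$ by $h/d$. At least one point is removed, and the volume falls by at most $g(v)/d$, where

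$$g(v)=v\log\frac v{v-2\varepsilon}=\sum_{k\ge1}\frac{(2\varepsilon)^k}{kv^{k-1}}.$$

Since $g$ is decreasing, the quantity

$$G(v)=\int_{2\varepsilon}^{\max(v,2\varepsilon)}\frac{dt}{g(t)}$$

falls by at most $1/d$. Starting from $\mathbf s=\mathbf 0$, we reach $v\le2\varepsilon$ in at most $n$ steps. Hence $n\ge dG(1)$, and the substitution $u=2\varepsilon/t$ gives (7). ∎

Since $\log(1/(1-u))\le u/(1-u)$, the integral in (7) is at least

$$\frac1{2\varepsilon}-1-\log\frac1{2\varepsilon}.$$

For $\varepsilon=1/64$ this exceeds 27. The integral is asymptotic to $1/(2\varepsilon)$ as $\varepsilon\to0$. For $\varepsilon=1/2-\gamma$ and $\gamma\to0$, it is asymptotic to $2\gamma/\log(1/\gamma)$.

**4. Asymptotic formulas.** We now combine the bounds of Sections 2 and 3.

THEOREM 7. *There is a constant $c>0$ such that (3) holds for all $d\ge n\ge1$. If $d/n\to\infty$ and $d\le\theta n\log^2n$ for a fixed $\theta<1$, then (4) holds.*

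*Proof.* Let $w=1/n$ and $z=\sqrt{d/n}$. For $z\ge2$ the lower bound follows from Theorem 4, since $1/2+e<4$. For $z<2$ it is trivial, since $4e^{-2}>1/2$.

For the upper bound suppose first that $z\ge z_0$, where we may assume $z_0\ge4$. If $1/n\le\gamma_z$, take the points of Theorem 1 and add copies of $\mathbf 1$ until there are $n$ points. If $1/n>\gamma_z$, use (2). In both cases the upper bound holds with $c=1/1200$.

For $1\le z<z_0$, project the points just constructed from dimension $n\lceil z_0\rceil^2$ to dimension $d$. This does not increase their discrepancy, so it is enough to decrease $c$.

Under the assumptions of the second statement, $1/n=o(z^{-3}e^{-z})$. Hence (4) follows from (3). ∎

THEOREM 8. *If $\gamma\to0$ and $\gamma d/\log^2(1/\gamma)\to\infty$, then (5) and (6) hold.*

*Proof.* The estimates (6) follow from Theorems 3 and 6. To prove (5), put $\lambda=\log(1/\gamma)$ and fix a small $\delta>0$.

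Let $n=\lceil d/((1-\delta)\lambda)^2\rceil$ and $w=1/n$. Then $z=\sqrt{dw}$ tends to infinity and $z\le(1-\delta)\lambda$. Eventually $w\le\gamma\le\gamma_z$. Theorem 1 gives

$$n^1_\infty(d,1/2-\gamma)\le(1/2+o(1))n.$$

After adding copies of $\mathbf 1$, it also gives $n^*_\infty(d,1/2-\gamma)\le n$. Letting $\delta\to0$ proves the upper bounds.

For the lower bounds put $\kappa=1$ in the case of $n^*_\infty$, and $\kappa=1/2$ in the case of $n^1_\infty$. Let $n_0=(1-\delta)\kappa d/\lambda^2$. Suppose that $n\le n_0$ points with an admissible common weight $w$ have discrepancy at most $1/2-\gamma/2$.

In the case of $n^1_\infty$ we discard the points that are not visible. The cut $\mathbf s=\mathbf 0$ then shows that $|1-nw|\le1/2$. So in both cases $\kappa\le nw\le3/2$.

Repeat every point $\lfloor n_0/n\rfloor$ times and divide $w$ by this number. We may thus assume that $n_0/2\le n\le n_0$. Now

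$$w\le3/n_0=o(\gamma),\qquad dw\ge\lambda^2/(1-\delta).$$

Theorem 4 gives

$$\gamma\le w+(1+3e)\gamma^{1/\sqrt{1-\delta}}=o(\gamma),$$

a contradiction. ∎

THEOREM 9. *Fix $\theta_0>1$, and let $n\to\infty$ with $d\ge\theta_0n\log^2n$. Let $\Phi$ be given by (10). Uniformly in $d$, we have for odd $n$*

$$\operatorname{disc}^*_\infty(n,d)=\frac12+\frac1{2n}-(1+o(1))\frac{\Phi(\log d)}d,$$

*and for even $n$*

$$\operatorname{disc}^*_\infty(n,d)=\frac12-e^{-\lambda},\qquad\text{where}\quad\Phi(\lambda)=(1+o(1))\frac dn.$$

*Proof.* Write $\operatorname{disc}^*_\infty(n,d)=\lceil n/2\rceil/n-\eta$ and $\lambda=\log(1/\eta)$. Theorem 2 shows that $\eta>0$. Theorem 5 applies to every smaller positive value of $\eta$, and hence by continuity to $\eta$ itself.

For odd $n$, Theorem 2 gives $d\eta\ge(1-o(1))\Phi(\log d)$. In particular, $\lambda\le\log d$. Theorem 5 then gives $d\eta\le(1+o(1))\Phi(\log d)$.

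For even $n$, Theorem 2 and the monotonicity of $\Phi$ give $\Phi(\lambda)\le(1+o(1))d/n$. Theorem 5 gives the reverse inequality. ∎

We finally derive the table in the introduction. Its first row follows from (4). Let $d/(n\ell^2)\to\theta\in(1,\infty)$. Then $\Phi(\log d)\sim\ell^2$, which gives the entries for odd $n$. For even $n$ we have $\Phi(\lambda)\sim\theta\ell^2$. By (10), this means that $\lambda\sim\theta\ell$ if $\theta<2$, and $\lambda\sim(\theta-1)\ell^2$ if $\theta>2$.
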